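# A short proof of the Davies–Gribonval threshold for $\ell^p$ sparse recovery with unit spectral norm dictionaries, $0<p\le1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** For matrices of unit spectral norm and $0<p\le1$, Davies and Gribonval determined how large the minimal singular values of the $2m$-column submatrices must be to guarantee that $\ell^p$ minimisation recovers every $m$-sparse vector. Their threshold is the best one that does not depend on $m$. We give a short, self-contained proof of their theorem, including its sharpness and both of its endpoint statements. The original argument reduces to matrices with a one-dimensional null space and then finds the shape of an extremal null vector. We replace these steps by two lines of inequalities, in which Bernoulli's inequality is applied to one coordinate at a time. We also deduce their results that $\ell^1$ and iteratively reweighted $\ell^1$ minimisation can fail for matrices with restricted isometry constant $\delta_{2m}\le1/\sqrt2+\epsilon$, for any $\epsilon>0$.

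**Key-words:** sparse representation, compressed sensing, restricted isometry property, null space property, tight frame, nonconvex optimisation.

## 1 Introduction and state of the art

This paper concerns the recovery of a sparse vector $\mathbf y$ from $\Phi\mathbf y$ by $\ell^p$ minimisation, where the matrix $\Phi$, called a *dictionary*, has more columns than rows. Davies and Gribonval [4] found a sharp recovery condition for dictionaries of unit spectral norm. Our purpose is to give a simpler proof of their theorem.

The proof of the recovery condition has two steps:

- If recovery fails, some null vector has a definite share of its energy in its $2m$ largest entries.
- Subtracting a fixed multiple of the null vector from those entries shortens them without changing their image under $\Phi$. This bounds a minimal singular value from above.

The equality case of the first step also tells us which dictionaries make the condition sharp.

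### 1.1 Notations

Throughout, $\Phi\in\mathbb R^{M\times N}$ with $M<N$, $m\ge1$ is an integer, $0<p\le1$, and $\|\mathbf y\|_p^p=\sum_i|y_i|^p$. A vector is $m$-sparse if it has at most $m$ nonzero entries. The null space of $\Phi$ is $\mathcal N(\Phi)$, and $\mathbf y_T$ is obtained from $\mathbf y$ by setting the entries outside $T$ to zero.

A vector $\mathbf y^\star$ is *recovered* if it is the unique solution of

$$\min_{\mathbf y}\|\mathbf y\|_p\quad\text{subject to}\quad\Phi\mathbf y=\Phi\mathbf y^\star.\tag{1}$$

As in [4], we call $\Phi$ *$\ell^p$-failing* if some $m$-sparse vector is not recovered.

### 1.2 Known recovery conditions

The null space criterion [6] says that $\Phi$ is $\ell^p$-failing if and only if

$$\|\mathbf z_{T^c}\|_p^p\le\|\mathbf z_T\|_p^p\quad\text{for some nonzero }\mathbf z\in\mathcal N(\Phi)\text{ and some }T\text{ with }|T|\le m.\tag{2}$$

We recall the proof. If (2) holds, then $-\mathbf z_{T^c}$ is a different vector from $\mathbf z_T$ with the same image and no greater cost, so $\mathbf z_T$ is not recovered. Conversely, if an $m$-sparse $\mathbf y^\star$ with support $T$ is not recovered, then some nonzero $\mathbf z\in\mathcal N(\Phi)$ satisfies

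$$\|\mathbf y^\star\|_p^p\ge\|\mathbf y^\star+\mathbf z\|_p^p\ge\|\mathbf y^\star\|_p^p-\|\mathbf z_T\|_p^p+\|\mathbf z_{T^c}\|_p^p,$$

which gives (2).

Many sufficient conditions use the *restricted isometry constant* (RIC) of Candès and Tao [2]. This is the least $\delta_k$ such that all $k$-sparse vectors satisfy

$$(1-\delta_k)\|\mathbf y\|_2^2\le\|\Phi\mathbf y\|_2^2\le(1+\delta_k)\|\mathbf y\|_2^2.$$

The following results are the most relevant here.

1. Foucart and Lai [5] proved that $\delta_{2m}<2(3-\sqrt2)/7$ guarantees $\ell^1$ recovery of all $m$-sparse vectors.
2. Davies and Gribonval [4] showed that this constant cannot be raised beyond $1/\sqrt2$. They deduced this from their sharp theorem for unit spectral norm dictionaries, which is Theorem 3 below.
3. Cai and Zhang [1] proved that $\delta_{2m}<1/\sqrt2$ suffices for $p=1$. Zhang and Li [8] obtained the corresponding sharp bound for every $0<p\le1$. Both proofs decompose the tail of a null vector into a convex combination of sparse vectors.

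The results in item 3 need no assumption on the spectral norm. After re-scaling, they give a second route to the sufficiency of the strict inequality in Theorem 3. Our proof uses none of these results.

### 1.3 Contributions

The three theorems in this paper are due to Davies and Gribonval, and we keep their numbering. Our contribution is the proof of the main one, Theorem 3. Its case $p=1$ gives the following.

**Theorem 1.** *For each $\epsilon>0$, there are an integer $m$ and an $\ell^1$-failing dictionary with $\delta_{2m}\le1/\sqrt2+\epsilon$.*

The same family of examples defeats the reweighting schemes defined in Section 4.

**Theorem 2.** *For each $\epsilon>0$, there are an integer $m$, a dictionary with $\delta_{2m}\le1/\sqrt2+\epsilon$, and an $m$-sparse vector that no admissible iteratively reweighted $\ell^1$ scheme recovers.*

Several ingredients come from earlier work. The examples, and the computation of their singular values, are those of [4]. Bounding the energy of a tail through its largest entry and its $\ell^p$ mass is standard; see [7, Lemma 5] for an estimate of this type. Shifting by a multiple of a null vector before applying an upper isometry bound also occurs in [1]. What appears to be new is the direct estimate (9) and its combination with (10), which remove the need for either an extremal problem or a sparse decomposition.

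Section 2 recalls the isometry measure used in [4]. Section 3 proves Theorems 3 and 1, and Section 4 proves Theorem 2. Section 5 compares the proof with the earlier ones.

## 2 An isometry measure for dictionaries of unit spectral norm

A dictionary has *unit spectral norm* if $\max_{\mathbf y\ne0}\|\Phi\mathbf y\|_2/\|\mathbf y\|_2=1$. It is a *unit spectral norm tight frame* if its rows are orthonormal, and it is *minimally redundant* if $M=N-1$.

**Definition 1** (asymmetric RIC [4]). For a unit spectral norm dictionary $\Phi$, set

$$\sigma_k^2(\Phi):=\min\{\|\Phi\mathbf y\|_2^2:\ \mathbf y\text{ is }k\text{-sparse},\ \|\mathbf y\|_2=1\}.$$

On $k$-sparse unit vectors, $\|\Phi\mathbf y\|_2^2$ lies in $[\sigma_k^2,1]$. Hence the re-scaled dictionary $\Psi=\sqrt{2/(1+\sigma_k^2)}\,\Phi$ satisfies

$$\delta_k(\Psi)\le\frac{1-\sigma_k^2(\Phi)}{1+\sigma_k^2(\Phi)}.\tag{3}$$

Re-scaling does not change problem (1).

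## 3 The threshold on $\sigma_{2m}^2$ where $\ell^p$ recovery can fail

**Theorem 3.** *Let $0<p\le1$, let $\eta_p\in(0,1)$ be the unique positive solution of*

$$\eta^{2/p}+1=\frac2p(1-\eta),\tag{4}$$

*and put $s_p:=1-\dfrac{2}{2-p}\,\eta_p$.*

**(a)** *If $\Phi\in\mathbb R^{M\times N}$ has unit spectral norm, $2m\le M<N$, and $\sigma_{2m}^2(\Phi)>s_p$, then (1) recovers every $m$-sparse vector. If $\eta_p$ is irrational, $\sigma_{2m}^2(\Phi)\ge s_p$ is enough.*

**(b)** *For every $\epsilon>0$, there are integers $m\ge1$, $N\ge2m+1$ and an $\ell^p$-failing, minimally redundant, unit spectral norm tight frame $\Phi\in\mathbb R^{(N-1)\times N}$ with $\sigma_{2m}^2(\Phi)\ge s_p-\epsilon$. If $\eta_p$ is rational, one can take $\epsilon=0$.*

For $p=1$ we get $\eta_1=\sqrt2-1$, $s_1=3-2\sqrt2$ and $(1-s_1)/(1+s_1)=1/\sqrt2$. Thus Theorem 1 follows from (b) and (3).

Write $q=2/p\ge2$, $\eta=\eta_p$, $s=s_p$ and $c=1-s$. Equation (4) reads $\eta^q+q\eta=q-1$. The left side is strictly increasing for $\eta\ge0$ and goes from $0$ to $q+1$ on $[0,1]$, so there is indeed a unique positive solution, and it lies in $(0,1)$. In this notation,

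$$c=\frac{q\eta}{q-1}>0,\qquad s=\frac{\eta^q}{q-1}>0.\tag{5}$$

Both parts of the theorem come from one scalar inequality.

**Lemma 1** (A tangent line). *For $x\ge0$,*

$$c\,(x-1)\le s\,(x^q+1),\tag{6}$$

*with equality if and only if $x=1/\eta$.*

*Proof.* Bernoulli's inequality gives $q\eta x-(q-1)\le(\eta x)^q$, with equality if and only if $\eta x=1$. Dividing by $q-1$ and using (5) gives $cx-1\le sx^q$. Now add $s$ to both sides. ∎

*Proof of Theorem 3(a).* Suppose that $\Phi$ is $\ell^p$-failing. We show that $\sigma_{2m}^2\le s$, and that equality forces $\eta$ to be rational.

Take $\mathbf z$ as in (2), and order the coordinates so that $|z_1|\ge\dots\ge|z_N|$. Then (2) holds with $T=\{1,\dots,m\}$. Write $\mathbf z=\mathbf u+\mathbf v$, where $\mathbf u=\mathbf z_{\{1,\dots,2m\}}\ne0$. If $z_{2m}=0$, then $\Phi\mathbf u=\Phi\mathbf z=0$ and $\sigma_{2m}^2=0<s$. Otherwise, scale $\mathbf z$ so that $|z_{2m}|=1$ and put $x_i=|z_i|^p$, so that $z_i^2=x_i^q$. Then

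$$x_i\ge1\quad(i\le2m),\qquad x_i\le1\quad(i>2m),\tag{7}$$

and (2) becomes

$$\sum_{i>m}x_i\le\sum_{i\le m}x_i.\tag{8}$$

It follows that

$$\|\mathbf v\|_2^2=\sum_{i>2m}x_i^q\ \le\ \sum_{i>2m}x_i\ \le\ \sum_{i\le m}(x_i-1)\ \le\ \frac sc\sum_{i\le m}(x_i^q+1)\ \le\ \frac sc\,\|\mathbf u\|_2^2.\tag{9}$$

The first inequality follows from (7). The second follows from (8), because each of the $m$ numbers $x_{m+1},\dots,x_{2m}$ is at least $1$. The third is Lemma 1. The fourth again uses $x_{m+1},\dots,x_{2m}\ge1$.

Since $\Phi\mathbf z=0$, the vectors $\mathbf u$ and $\mathbf u-c\mathbf z=s\mathbf u-c\mathbf v$ have the same image. As $\Phi$ has unit spectral norm and $\mathbf u\perp\mathbf v$, (9) gives

$$\sigma_{2m}^2\|\mathbf u\|_2^2\ \le\ \|\Phi\mathbf u\|_2^2\ \le\ s^2\|\mathbf u\|_2^2+c^2\|\mathbf v\|_2^2\ \le\ (s^2+sc)\|\mathbf u\|_2^2=s\,\|\mathbf u\|_2^2.\tag{10}$$

Hence $\sigma_{2m}^2\le s$.

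If $\sigma_{2m}^2=s$, then equality holds throughout (10), and therefore throughout (9). Equality in the first inequality of (9) forces $x_i\in\{0,1\}$ for $i>2m$. Equality in the third forces $x_i=1/\eta$ for $i\le m$. Equality in the second then says that $m(1/\eta-1)$ is an integer, so $\eta$ is rational. ∎

*Proof of Theorem 3(b).* Take integers $L>m\ge1$ and a real number $a\ge(L/m)^{1/p}$. Put $N=m+L\ge2m+1$ and

$$\mathbf z=(\underbrace{a,\dots,a}_{m},\underbrace{1,\dots,1}_{L})^T.\tag{11}$$

Let the rows of $\Phi\in\mathbb R^{(N-1)\times N}$ be an orthonormal basis of $\mathbf z^\perp$. This is a minimally redundant unit spectral norm tight frame. Since $ma^p\ge L$, it is $\ell^p$-failing by (2).

For a unit vector $\mathbf y$ we have $\|\Phi\mathbf y\|_2^2=1-\langle\mathbf y,\mathbf z\rangle^2/\|\mathbf z\|_2^2$. By the Cauchy–Schwarz inequality, the maximum of $\langle\mathbf y,\mathbf z\rangle^2$ over $2m$-sparse unit vectors is the sum of the $2m$ largest $z_i^2$, namely $ma^2+m$. Therefore

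$$\sigma_{2m}^2(\Phi)=\frac{L-m}{ma^2+L}.\tag{12}$$

Now set $x=L/m$ and $a=x^{1/p}$. Then (12) equals $(x-1)/(x^q+x)$. This function is continuous for $x>1$, and it equals $s$ at $x=1/\eta$ by the equality case of Lemma 1. It remains to choose a rational $x>1$ close enough to $1/\eta$, or equal to $1/\eta$ when $\eta$ is rational. ∎

## 4 Reweighted $\ell^1$ implementations

Iteratively reweighted $\ell^1$ minimisation [3, 5] computes

$$\mathbf y^{(n)}\in\operatorname*{argmin}_{\mathbf y}\|\mathbf W_n\mathbf y\|_1\quad\text{subject to}\quad\Phi\mathbf y=\Phi\mathbf y^\star,\qquad n=1,2,\dots,$$

where each $\mathbf W_n$ is diagonal with positive diagonal entries.

**Definition 2** (Admissible schemes, after [4]). A scheme is *admissible* if $\mathbf W_1=\mathbf{Id}$ and, for $n\ge2$, the entry $\mathbf W_n(k,k)$ is a largest entry of $\mathbf W_n$ whenever $y_k^{(n-1)}=0$.

This covers the schemes considered in [4], including the usual weights $(\epsilon_n+|y_k^{(n-1)}|)^{p-1}$ with $\epsilon_n>0$ and $0\le p<1$. The proof below follows [4, Proposition 5], with a strict inequality that rules out ties.

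*Proof of Theorem 2.* Use (11) with $p=1$, with $L/m$ close to $1+\sqrt2$, and with $a$ slightly larger than $L/m$. By (12), $\sigma_{2m}^2$ can be made arbitrarily close to $3-2\sqrt2$. By (3), we can therefore arrange $\delta_{2m}\le1/\sqrt2+\epsilon$ after re-scaling.

Let $T=\{1,\dots,m\}$ and $\mathbf y^\star=\mathbf z_T$. Suppose that all the weights of $\mathbf W_n$ on $T$ equal its largest weight $w$, as they do for $n=1$. Then

$$A:=\|\mathbf W_n\mathbf z_T\|_1=wma>wL\ge\|\mathbf W_n\mathbf z_{T^c}\|_1=:B.$$

The feasible vectors are $\mathbf z_T-t\mathbf z$ with $t\in\mathbb R$, and their cost is

$$A|1-t|+B|t|\ge B+(A-B)|1-t|.$$

The unique minimiser is thus $t=1$, which gives $\mathbf y^{(n)}=-\mathbf z_{T^c}$. This vector vanishes on $T$, so by admissibility the supposition holds for $n+1$. By induction, every iterate equals $-\mathbf z_{T^c}\ne\mathbf y^\star$. ∎

## 5 Discussion

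The original proof of Theorem 3 first uses a singular value decomposition to reduce to minimally redundant tight frames [4, Proposition 2]. It then obtains an extremal null vector by compactness and determines its shape through four perturbation arguments [4, Lemmas 2 and 4]. Finally, it eliminates one exceptional coordinate and optimises over the remaining parameters [4, Lemma 3].

Here (10) replaces the reduction, and (9) with Lemma 1 replaces the whole optimisation. Normalising at the $2m$-th entry is what makes this possible, since the estimate then splits into $m$ copies of one scalar inequality. The rational and irrational endpoint cases are read off from the same chain.

The proof also needs none of the sparse decompositions of [1, 8], because the spectral norm bound applies directly to $s\mathbf u-c\mathbf v$, which need not be sparse. An RIC hypothesis gives no such direct bound. Our argument therefore proves the Davies–Gribonval theorem in full, but it does not reprove those later results for general matrices.
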